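# A short proof that boundary mass bounds clustering instability

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David and von Luxburg (2008) bound the instability of a clustering algorithm by the probability mass of a tube around the boundary of the optimal clustering. We give a short, self-contained proof of their theorem. One pointwise inequality yields the bound and halves its tube term. One diagonal argument shows that the required sample size is finite on every compact, locally connected data space. We also give two examples: the printed theorem needs a correction in the case of an exact tie, and on arbitrary compact spaces no finite sample size need suffice.

## 1 Introduction

A clustering algorithm is called stable if it returns similar clusterings on independent samples from the same distribution. For algorithms which minimize an objective function, stability in the large sample limit is governed by the uniqueness of the minimizer (Ben-David et al., 2006, 2007). When the minimizer $f^*$ is unique, one would like to know which of its features control the instability on a finite sample.

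The main result of Ben-David and von Luxburg (2008, Theorem 4) gives an answer. Beyond a sample size which depends on $\gamma$ and $\delta$, the instability is at most
$$2\delta+2P(T_\gamma(f^*)),$$
where $T_\gamma(f^*)$ is the tube of width $\gamma$ around the cluster boundaries. The survey of von Luxburg (2010, Section 3.1.3) presents a derivation based on that paper, and we know of no other proof of the general statement. Finer results exist for particular objectives. Shamir and Tishby (2008) determine the asymptotics of the rescaled instability of $K$-means. Li and Cao (2026) show, under a separation condition, that the errors of nearly optimal prototype clusterings lie near the cluster boundaries.

Most of the original proof serves to show that nearly optimal clusterings are close to $f^*$ in a certain boundary distance. It verifies the metric axioms for this distance, builds finite nets in the space of clusterings by coloring balls in a suitable order, and then studies quasi-inverses of the objective. Even so, one step is left open. Nets provide Cauchy subsequences, whereas the argument needs a limit which is itself a clustering.

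We construct this limit directly, by recording which labels occur on each set of a countable base. The metric axioms, the nets and the quasi-inverses then become unnecessary. We also shorten the probabilistic step by comparing the two sample clusterings directly, which removes the factor 2 in front of the tube mass.

The tubes, the boundary distance and the plan of confining disagreements to a tube are due to Ben-David and von Luxburg. Diagonalizing over a countable base is the classical way to select a convergent subsequence of sets (Kuratowski, 1966, §29). Passing from compactness and uniqueness to a well-separated minimum is standard in M-estimation (van der Vaart, 1998, Section 5.2). Our proofs do not invoke results from these works.

Our statement differs from the printed one in two further respects, and Section 4 shows that both differences are forced. First, the printed sample size is defined through a supremum which the original proof treats as attained. We prove the bound on every compact space both in that case and for every smaller tolerance. At an unattained supremum it can be false. Second, the accompanying claim that this supremum is positive fails on some compact spaces. We prove it on all locally connected ones, which include all finite unions of compact convex sets.

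## 2 Notation and tools

### 2.1 The setting

Let $\mathcal X\subset\mathbb R^s$ be compact, with metric $d$ and Borel probability measure $P$. All topological notions refer to $\mathcal X$. A clustering is a measurable map $f:\mathcal X\to\{1,\dots,K\}$, and $\mathcal F$ is the set of all clusterings up to permutation of the labels. For a quality function $Q$, the **excess** of $f$ is
$$\Delta(f):=Q(f,P)-\inf_{g\in\mathcal F}Q(g,P).$$

The algorithm minimizes an empirical quality function $Q_n$. We write $f_n$ and $f_n'$ for its outputs on two independent i.i.d. samples of size $n$, and as usual take all random quantities to be measurable. The algorithm is **uniformly consistent** if for all $\varepsilon,\delta>0$ there is an $m\ge1$ such that
$$\Pr(\Delta(f_n)>\varepsilon)\le\delta\quad\text{for all } n\ge m \text{ and all distributions } P.$$
The least such $m$ is denoted by $C_Q(\varepsilon,\delta)$.

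### 2.2 Two distances between clusterings

**Minimal matching distance.** With $\pi$ ranging over the permutations of the labels, put
$$D_{\rm MinMatch}(f,g):=\min_\pi\mu\{f\ne\pi\circ g\},\qquad \mathrm{InStab}(n,P):=\mathbb E\,D_{\rm MinMatch}(f_n,f_n').$$
Here $\mu$ may be $P$, or the empirical measure of one or both samples. We use only that $\mathbb E\mu(A)=P(A)$ for each fixed Borel set $A$.

**Boundary distance.** The **boundary** $B(f)$ is the set of discontinuity points of $f$. Its **tube** of width $\gamma$ is
$$T_\gamma(f):=\{x: d(x,B(f))\le\gamma\}.$$
We write $g\lhd T_\gamma(f)$ if $f$ and $g$ induce the same partition of $\mathcal X\setminus T_\gamma(f)$, and set
$$D_{\rm boundary}(f,g):=\inf\{\gamma>0: g\lhd T_\gamma(f)\text{ and }f\lhd T_\gamma(g)\}.$$
An empty infimum is $\infty$, so a continuous clustering has empty tubes.

Continuity of $Q(\cdot,P)$ means that $D_{\rm boundary}(g_j,g)\to0$ implies $Q(g_j,P)\to Q(g,P)$. We call a minimizer $f^*$ **unique** if every minimizer has boundary $B(f^*)$ and, after relabeling, equals $f^*$ outside $B(f^*)$. This assumption is weaker than uniqueness in $\mathcal F$, since it allows ties on the boundary itself.

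We need one fact about the geometry of $\mathcal F$.

**Proposition 1 (Limit clusterings)** *Let $\mathcal X$ be compact and locally connected. Every sequence of clusterings has a subsequence $(g_j)$ for which there is a Borel clustering $g$ with the following property. For each $\eta>0$ and all sufficiently large $j$, every point $x$ satisfies*
$$x\notin T_\eta(g)\cap T_\eta(g_j)\ \Longrightarrow\ x\notin B(g)\ \text{ and }\ g_j(x)=g(x).\tag{1}$$
*In particular, $D_{\rm boundary}(g_j,g)\le\eta$ for these $j$.*

*Proof.*

1. *The subsequence.* For each $m$, cover $\mathcal X$ by finitely many nonempty connected open sets of diameter at most $1/m$. Together these sets form a countable base. There are only finitely many sets of labels, so we can pass to a diagonal subsequence along which $g_j(V)$ is eventually independent of $j$, for each base set $V$. Call $V$ *pure* if this final set consists of one label. On the union $O$ of the pure sets define $g:=\lim_j g_j$. This function is constant on each pure set.

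2. *The limit.* We extend $g$ so that $B(g)=\mathcal X\setminus O$. If $O=\mathcal X$ there is nothing to do, and otherwise $K\ge2$.

   For $x\in\overline O\setminus O$, take the least $k$ such that $x$ is a limit of points of $O$ with label $k$, and give $x$ the label $k+1$ modulo $K$.

   On $\mathcal X\setminus\overline O$, put $g=1$ on a countable dense subset and $g=2$ elsewhere. A base set in this region is not pure, so it has at least two points. Being connected, it is uncountable, and so it receives both labels.

   The resulting map is Borel and is discontinuous exactly outside $O$.

3. *Convergence.* For each $z\in\mathcal X$ choose a base set $V_z\ni z$ of diameter at most $\eta$, taking it pure if $z\in O$. Keep finitely many of these which cover $\mathcal X$, and let $j$ be so large that their label sets $g_j(V_z)$ have reached their final values.

   If $V_z$ is pure, it misses $B(g)$, and $g_j=g$ on it. Otherwise it contains the point $z\in B(g)$. It then also meets $B(g_j)$, because it is connected and $g_j$ is not constant on it. Hence $V_z\subset T_\eta(g)\cap T_\eta(g_j)$. This proves (1). ∎

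## 3 Bounding instability by the mass of a tube

### 3.1 Comparing the two sample clusterings

Two clusterings which agree with $f$ outside its tube agree with each other there. The mass of the tube therefore has to be counted only once.

**Proposition 2 (Disagreement is confined to one tube)** *For every fixed clustering $f$, every $\gamma>0$ and every $n$,*
$$\mathrm{InStab}(n,P)\le P(T_\gamma(f))+2\Pr\big(D_{\rm boundary}(f_n,f)>\gamma\big).$$

*Proof.* Any two points outside $T_\gamma(f)$ also lie outside a slightly wider tube. Thus $D_{\rm boundary}(g,f)\le\gamma$ implies $g\lhd T_\gamma(f)$. If this holds for both $g=f_n$ and $g=f_n'$, the two clusterings induce the same partition outside $T_\gamma(f)$, so a permutation of the labels makes them equal there. Since $D_{\rm MinMatch}\le1$, we have in all cases
$$D_{\rm MinMatch}(f_n,f_n')\le\mu(T_\gamma(f))+\mathbf 1_{D_{\rm boundary}(f_n,f)>\gamma}+\mathbf 1_{D_{\rm boundary}(f_n',f)>\gamma}.$$
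Take expectations. ∎

### 3.2 From objective values to tubes

Fix $\gamma>0$. Call $\varepsilon\in(0,\infty]$ **admissible** if every clustering $f$ satisfies
$$\Delta(f)\le\varepsilon\ \Longrightarrow\ D_{\rm boundary}(f,f^*)\le\gamma.$$
Following Ben-David and von Luxburg, let $U=U_P^Q(\gamma)$ be the supremum of the admissible values, with $U=0$ if there are none. Every $\varepsilon\in(0,U)$ is admissible, and $U$ itself is admissible exactly when the supremum is attained.

**Theorem 3 (Boundary mass bounds instability)** *Let $\mathcal X\subset\mathbb R^s$ be compact. Suppose that $Q(\cdot,P)$ is continuous with unique minimizer $f^*$, and that the algorithm is uniformly consistent. Let $\gamma,\delta>0$.*

1. *For every admissible $\varepsilon$ and every $n\ge C_Q(\varepsilon,\delta)$,*
$$\mathrm{InStab}(n,P)\le2\delta+P(T_\gamma(f^*)).\tag{2}$$
*In particular, (2) holds for all $n\ge C_Q(U,\delta)$ if $U$ is attained. If $U>0$ is not attained, (2) still holds for every $n\ge C_Q(U,\delta)$ with $\Pr(\Delta(f_n)=U)=0$.*

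2. *If $\mathcal X$ is locally connected, then $U>0$. Hence (2) holds for all sufficiently large $n$.*

*Proof.*

1. If $D_{\rm boundary}(f_n,f^*)>\gamma$, then $\Delta(f_n)>\varepsilon$ for every admissible $\varepsilon$, and hence $\Delta(f_n)\ge U$. In each of the stated cases this has probability at most $\delta$, by the definition of $C_Q$. Apply Proposition 2 with $f=f^*$.

2. If no value is admissible, there are clusterings $g_j$ with $\Delta(g_j)\to0$ and $D_{\rm boundary}(g_j,f^*)>\gamma$. Take the subsequence and the limit $g$ of Proposition 1. Continuity gives $\Delta(g)=0$. By uniqueness, $B(f^*)=B(g)$, and we may label $f^*$ so that $f^*=g$ outside this set. Thus (1) holds with $f^*$ in place of $g$. Taking $\eta=\gamma$ gives $D_{\rm boundary}(g_j,f^*)\le\gamma$ for large $j$, a contradiction. ∎

## 4 Some limitations of the original formulation

The proof is now complete. The following examples show that neither the condition on ties nor local connectedness can simply be deleted. In both, $K=2$, $0<\gamma<1$ and $\mu=P$.

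**An exact tie can invalidate the bound.** Theorem 4 of Ben-David and von Luxburg (2008) asserts the bound $2\delta+2P(T_\gamma(f^*))$ for all $n\ge C_Q(U,\delta)$. However, $C_Q(U,\delta)$ does not control outputs whose excess is exactly $U$.

**Example 1** *Let $\mathcal X=\{0,1\}$. Let $u$ be the constant clustering and $v$ the clustering which separates the two points. For a distribution with $p=P(\{1\})$, set $Q(u,P)=0$ and $Q(v,P)=1-8p(1-p)$. The algorithm minimizes $Q$ under the empirical distribution.*

All tubes are empty and $D_{\rm boundary}(u,v)=\infty$, so $Q(\cdot,P)$ is continuous. If $p_n$ is the empirical frequency of the point 1, then $\Delta(f_n)\le8|p_n-p|$. Chebyshev's inequality therefore gives uniform consistency. No excess is larger than 1, so $C_Q(1,\delta)=1$ for every $\delta$.

For $p=1/2$ the unique minimizer is $v$, and $\Delta(u)=1$. Thus $U=1$, and the printed theorem gives $\mathrm{InStab}(n,P)\le2\delta$ for all $n$ and $\delta$. But for $n=2$ the algorithm returns each of $u$ and $v$ with probability $1/2$, so $\mathrm{InStab}(2,P)=1/4$.

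The defect is small. If $C_Q$ is defined with "$\Delta(f_n)\ge\varepsilon$" in place of "$\Delta(f_n)>\varepsilon$", the proof of Part 1 gives (2) for all $n\ge C_Q(U,\delta)$, with no condition on ties.

**Compactness alone does not give a finite sample size.** Proposition 3 of the same paper asserts that $U>0$ on every compact space.

**Example 2** *Let $\mathcal X=\{0\}\cup\{1/i:i\ge1\}$. Let $h_0$ be constant, and for $j\ge1$ let $h_j$ separate $\{1,1/2,\dots,1/j\}$ from the other points. For every distribution set $Q(h_0)=0$, $Q(h_j)=1/j$, and $Q=1$ on all other clusterings. Let $Q_n$ agree with $Q$, except that $Q_n(h_n)=(-1)^N/n$, where $N$ counts the sample points equal to 1.*

Each $h_j$ is continuous, and so lies at infinite boundary distance from every other clustering. Hence $Q$ is continuous, its unique minimizer is $h_0$, and no value is admissible. The algorithm returns $h_n$ if $N$ is odd and $h_0$ otherwise. Its excess is at most $1/n$, so it is uniformly consistent. For $P$ uniform on $\{0,1\}$, however, $\mathrm{InStab}(n,P)=1/4$ for every $n$, although $T_\gamma(h_0)$ is empty.

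## 5 Discussion

The theorem rests on two independent observations. Clusterings close to the optimum can disagree only inside its tube, and a sequence of nearly optimal clusterings has a limit point, which must be the optimum. The first needs no assumption on the data space or on the objective. The second uses continuity and uniqueness once each.

Local connectedness enters because a boundary made of discontinuity points does not register a change of label across a gap in the space. Ben-David and von Luxburg also mention another tube, consisting of the points within distance $\gamma$ of a differently labeled point. With that tube, our proofs of Proposition 1 and of $U>0$ work on every compact space, using any countable base of nonempty open sets. In Step 2, a base set outside $O$ contains no isolated point, as such a point would form a pure set. It is therefore uncountable by Baire's theorem. In Step 3, a set $V_z$ which is not pure lies in the required tubes because neither $g_j$ nor any clustering with boundary $B(g)$ is constant on it.

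Like the original argument, ours gives no numerical lower bound on $U$. Such a bound requires information about the particular objective and distribution.
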